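# A Short Convergence Proof for a Distributed Gradient Algorithm with Communication Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Tsitsiklis and Athans on the asynchronous gradient algorithm for an additive cost. The cost is bounded below, its summands have bounded second derivatives, and the delays are bounded. Under the original condition on step sizes, delays and coupling, with the same constants, the gradient along the trajectory is square summable and so tends to zero. The proof estimates the norm of the whole sequence of errors caused by the delays. The condition then reduces to diagonal dominance of one symmetric matrix.

## 1. Introduction

The subject of this note is a gradient iteration run by several decision makers, each of whom controls one variable and hears from the others only after a delay. If $z(n)$ is the vector of their decisions at time $n$, the iteration has the form

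$$z_i(n+1)=z_i(n)-\gamma_i\Big[\frac{\partial J}{\partial x_i}(z(n))-e_i(n)\Big], \tag{1.1}$$

where $e_i(n)$ is the error due to old information. [Tsitsiklis and Athans, 1983, Theorem 3.1] give a convergence condition for additive costs which weighs the delay on each link against the coupling across that link. They state it without proof, referring to separate work of Tsitsiklis.

The difficulty is that the error at time $n$ depends on *earlier* steps, while the progress at time $n$ depends on the *current* step. The cost may therefore increase, and a step-by-step proof has to match each loss with earlier gains.

This mismatch disappears for norms of whole sequences, because shifting a sequence in time does not increase its norm. An entire run can then be treated like a single gradient step whose error is bounded by a multiple of that same step. Section 2 compares this approach with earlier ones, Section 3 contains the complete proof, and Section 4 notes a consequence for design.

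## 2. General Approaches to Convergence under Bounded Delays

The existing proofs of results of this kind begin with Taylor's formula and with a bound on $e_i(n)$ by a sum of recent steps. They split every product of a current step and a past step into two squares, and then dispose of the past squares in one of two ways.

**A. Rearranging the sums** (e.g. [Bertsekas and Tsitsiklis, 1989, Section 7.5]). The one-step inequalities are added, and each square is collected from all the overlapping delay windows in which it occurs. The closest work is [Ubl and Hale, 2022, Appendix I]. It obtains a pairwise condition of the same form as (3.6) below, for a projected algorithm in which only decisions are transmitted. There the squares must also be redistributed among the decision makers.

**B. A Lyapunov function with memory** (e.g. [Sun, Hannah and Yin, 2017, Lemma 1], for a single Lipschitz constant and a single delay bound). A weighted sum of recent squared steps is added to the cost, and the weights are tuned so that the total decreases.

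Either way, one finds that the steps tend to zero, and then returns to the errors to show that the gradient does too.

We keep the two starting inequalities and replace what follows them. There is no splitting of products at each time, no counting of overlapping windows, and no auxiliary function or parameter. One norm estimate, (3.9), gives both the descent inequality and the conclusion about the gradient.

The tools are borrowed from control theory. Stability arguments with truncated norms go back to [Zames, 1966]. The norm bound for a time-varying delay behind (3.9) is used for linear feedback loops in [Kao and Lincoln, 2004]; see also [Fridman and Shaked, 2006]. Related input-output ideas have been applied to:

- asynchronous gradient tracking [Tian, Sun and Scutari, 2020];
- gradient descent without delays [Moalemi and Forbes, 2024];
- momentum methods for convex costs with a fixed delay [Gürbüzbalaban et al., 2026].

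Our contribution is only to show that this point of view gives the theorem of Tsitsiklis and Athans in a few lines, with no loss in the constants.

## 3. The Asynchronous Gradient Algorithm

Write $\partial_i=\partial/\partial x_i$. Let $J=\sum_{k=1}^M J^k$, where each $J^k:\mathbb R^M\to\mathbb R$ is twice continuously differentiable and

$$|\partial_i\partial_jJ(x)|\le K_{ij},\qquad |\partial_i\partial_jJ^k(x)|\le K^k_{ij},\qquad x\in\mathbb R^M. \tag{3.1}$$

We take these bounds to be symmetric in $i,j$. Nothing is lost, since replacing the $(i,j)$ and $(j,i)$ bounds by their minimum preserves both (3.1) and (3.6) below. The total cost $J$ is assumed bounded below; otherwise a nonconstant linear cost would be a counterexample. Convexity is not assumed.

Decision maker $k$ stores a vector $x^k(n)$, whose $k$-th entry $z_k(n)=x^k_k(n)$ is his own decision. Decision maker $i$ also stores the last value $\lambda^k_i(n)$ of $\partial_iJ^k$ received from $k$. Let $p^{jk}(n)$ and $q^{ki}(n)$ be the times at which the stored values were sent. With step sizes $\gamma_i>0$, the algorithm is

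$$x^k_j(n)=z_j\big(p^{jk}(n)\big), \tag{3.2}$$

$$\lambda^k_i(n)=\partial_iJ^k\big(x^k(q^{ki}(n))\big), \tag{3.3}$$

$$z_i(n+1)=z_i(n)-\gamma_i\sum_{k=1}^M\lambda^k_i(n). \tag{3.4}$$

If $j=k$, or if $J^k$ does not depend on $x_j$, the corresponding messages are unnecessary. We then put $p^{jk}(n)=q^{kj}(n)=n$, which has no effect on $z$.

**Assumption:** There are nonnegative integers $P^{jk}$, $Q^{ki}$ such that, for all indices and times,

$$n-P^{jk}\le p^{jk}(n)\le n,\qquad n-Q^{ki}\le q^{ki}(n)\le n. \tag{3.5}$$

The memories may hold arbitrary values during a finite start-up period. We let $T=\max_{i,j,k}(P^{jk}+Q^{ki})$ and place the origin of time late enough that (3.2)–(3.5) hold from time $-T$ on.

**Theorem 3.1** [Tsitsiklis and Athans, 1983]**:** Let $J$ be bounded below, let (3.1)–(3.5) hold, and assume that

$$\frac{2}{\gamma_i}>\sum_{j=1}^MK_{ij}+\sum_{k=1}^M\sum_{j=1}^MK^k_{ij}\big(P^{ik}+P^{jk}+Q^{ki}+Q^{kj}\big),\qquad i=1,\dots,M. \tag{3.6}$$

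Then $\partial_iJ(z(n))\to0$ for every $i$. In fact, $\sum_{n\ge0}|\nabla J(z(n))|^2<\infty$.

**Proof:** Let $\Gamma=\operatorname{diag}(\gamma_i)$ and $K=(K_{ij})$, and define the $M\times M$ matrices

$$B_{ij}=\sum_kK^k_{ij}\,(P^{jk}+Q^{ki}),\qquad A=2\Gamma^{-1}-K-B-B^{\mathsf T}. \tag{3.7}$$

The matrix $A$ is symmetric with nonpositive off-diagonal entries, and (3.6) says exactly that its row sums are positive. So $A$ is strictly diagonally dominant with positive diagonal, and hence positive definite.

Put $s_i(n)=z_i(n+1)-z_i(n)$, $g_i(n)=\partial_iJ(z(n))$ and $e_i(n)=g_i(n)-\sum_k\lambda^k_i(n)$. By (3.4),

$$g_i=e_i-s_i/\gamma_i. \tag{3.8}$$

Fix $N\ge1$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean inner product and norm of sequences restricted to $0\le n<N$. Define $a\in\mathbb R^M$ by $a_j=\big(\sum_{n=-T}^{N-1}s_j(n)^2\big)^{1/2}$.

*The error.* By (3.2), (3.3) and (3.5), $\lambda^k_i(n)$ is the value of $\partial_iJ^k$ at a point whose $j$-th coordinate is a value of $z_j$ at most $P^{jk}+Q^{ki}$ steps old. The mean value theorem therefore gives, for $n\ge0$,

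$$|e_i(n)|\le\sum_{j,k}K^k_{ij}\sum_{d=1}^{P^{jk}+Q^{ki}}|s_j(n-d)|.$$

Each shifted sequence $s_j(\cdot-d)$ here has norm at most $a_j$. By the triangle inequality,

$$\|e_i\|\le(Ba)_i. \tag{3.9}$$

*The cost.* Sum Taylor's formula over $0\le n<N$, and apply (3.8), the Cauchy–Schwarz inequality and (3.9):

$$
\begin{aligned}
J(z(N))-J(z(0))&\le\sum_i\langle g_i,s_i\rangle+\tfrac12\sum_{i,j}K_{ij}\langle|s_i|,|s_j|\rangle\\
&\le a^{\mathsf T}Ba-\sum_i\frac{\|s_i\|^2}{\gamma_i}+\tfrac12a^{\mathsf T}Ka\;=\;c-\tfrac12a^{\mathsf T}Aa.
\end{aligned}
\tag{3.10}
$$

Here $c=\sum_i\gamma_i^{-1}\sum_{n=-T}^{-1}s_i(n)^2$ does not depend on $N$.

Since $J$ is bounded below and $A$ is positive definite, $a$ is bounded independently of $N$. By (3.8) and (3.9), so is $\|g_i\|\le(Ba)_i+a_i/\gamma_i$. Thus $\sum_{n\ge0}g_i(n)^2<\infty$, and $g_i(n)\to0$. ∎

We add two remarks, neither of which is needed for the proof.

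1. The argument is quantitative. Let $\delta$ be the least eigenvalue of $A$, and let $\beta$ be the spectral norm of $B+\Gamma^{-1}$. The last paragraph of the proof gives

$$\sum_{n\ge0}|\nabla J(z(n))|^2\le\frac{2\beta^2}{\delta}\,\big(J(z(0))-\inf J+c\big). \tag{3.11}$$

   In particular, $\min_{0\le n<N}|\nabla J(z(n))|^2$ is at most the right side divided by $N$.

2. Under the stated hypotheses, the double sum in (3.6) cannot be multiplied by any constant $\theta\in[0,1)$. Take $M=2$, $0<\kappa<2(1-\theta)$, and

$$J^1=\tfrac12(\kappa-1)x_1^2,\qquad J^2=\tfrac12x_1^2.$$

   Then $J=\kappa x_1^2/2$ is bounded below, although $J^1$ need not be. Let $\gamma_1=\gamma_2=1$ and $p^{12}(n)=n-1$, with no other delay. The weakened conditions are $2>\kappa+2\theta$ and $2>0$, and both hold. But the iteration is $z_1(n+1)=(2-\kappa)z_1(n)-z_1(n-1)$. It has the solution $z_1(n)=\cos n\omega$, where $2\cos\omega=2-\kappa$, along which the gradient does not tend to zero.

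## 4. Implications for Organizational Design

Tsitsiklis and Athans read (3.6) as a rule for how often the divisions of an organization should communicate. In that reading, $a_j$ measures the total activity of division $j$. The entry $B_{ij}$ bounds the error that each unit of this activity causes in division $i$.

The proof used (3.6) only to show that $A$ is positive definite. With the other hypotheses unchanged, Theorem 3.1 and (3.11) therefore hold whenever $A$ is positive definite. This form of the rule does not depend on the units in which the divisions measure their decisions, since a change of units replaces $A$ by $WAW$ with $W$ positive and diagonal.

Moreover, $A$ is affine in the bounds $P^{jk}$, $Q^{ki}$. For fixed step sizes and coupling bounds, the communication patterns certified by this rule are thus the nonnegative integer solutions of one linear matrix inequality.

## 5. Conclusions

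For a cost that is bounded below, with bounded coupling and bounded delays, the theorem of Tsitsiklis and Athans follows from Taylor's formula and one estimate on the norm of the error sequence. Over a whole run, the delays act in the descent inequality as if the curvature bound $K$ had been raised to $K+B+B^{\mathsf T}$. Condition (3.6) is the synchronous step-size rule applied to that matrix.
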